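## Research Article

Claude

*Autonomous unpublished manuscript*

# Sharp Discontinuity Thresholds for Symmetric Vector Quasi-Equilibrium Problems

Symmetric vector quasi-equilibrium problems are studied on compact convex metrizable sets, with continuous convex-valued constraints, when every criterion may be discontinuous somewhere. Suppose that the strategy sets have dimension at most $d$, that each player has $k$ criteria quasiconvex in that player's strategy, and that at most $m$ of them are discontinuous at any one point. Then a solution is guaranteed if and only if $k>2md$. For payoffs in an ordered normed space that are continuous and natural quasiconvex in the player's own strategy, the admissible families of jump subspaces are characterized, and the answer depends only on the smaller of the two strategy dimensions. Exact conditions are also obtained for Levitin-Polyak well-posedness and for a graded version of it.

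## 1. Introduction

Well-posedness in the sense of Tykhonov [1] asks that approximate solutions lead to exact ones. Levitin and Polyak [2] allowed approximate solutions to violate the constraints slightly, and their notion was later carried over to vector optimization [3] and vector equilibrium problems [4]. Each version requires that a solution exist, which is already in doubt when the data are discontinuous.

The symmetric vector quasi-equilibrium problem (SVQEP) of Fu [5] is a two-person game with vector payoffs and moving constraints. Fu proved existence for continuous payoffs, and Farajzadeh [6] did so for demicontinuous, natural quasiconvex payoffs. Zhang [7] studied generalized Levitin-Polyak well-posedness. Wang, Zhang, and Fang [8], whose paper is our starting point, treated discontinuous payoffs. One of their theorems imposes one-sided limit conditions on the whole payoff vector. Another assumes demicontinuity, so that every linear scalarization is continuous everywhere.

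More general continuity conditions have been developed for discontinuous games [9–11], for non-ordered preferences [12], and for multiobjective games and vector equilibrium problems [13, 14]. There are two usual ways to apply such conditions to (SVQEP). One fixes weights and solves the resulting scalar game. The other asks that profitable deviations be available throughout a neighborhood of every non-solution, which makes the solution set closed. Neither exploits the fact that different criteria can be discontinuous at different places, so that one can take over where another fails.

In this paper we determine how much discontinuity this effect can absorb. The strategy sets are compact, convex, and metrizable, of dimensions $p$ and $q$. The constraint maps are continuous with nonempty closed convex values.

**(A)** Let $p,q\le d<\infty$. Let each player have $k$ criteria, quasiconvex in that player's strategy, of which at most $m$ are discontinuous at any one point. All such problems are solvable if and only if $k>2md$ (Corollary 10). No assumption is made on the size of the jumps or on the shape of the discontinuity sets. More generally, suppose that at each point at most $a$ criteria of each player fail to be lower semicontinuous and at most $b$ fail to be upper semicontinuous. Then the exact condition for a solution that survives the deletion of any $r$ criteria is
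$$k>(d+1)r+d(a+b)$$
(Theorems 8 and 9).

**(B)** Let the payoffs take values in an ordered normed space and be continuous and natural quasiconvex in the player's own strategy. Suppose that the jumps at each strategy of the opponent lie in one member of a family $\mathcal W$ of subspaces. All such problems are solvable if and only if no finite sum of at most $\min\{p,q\}$ members of $\mathcal W$ meets the interior of the cone (Theorem 12). Either dimension may be infinite.

**(C)** In setting (B), approximate solutions are guaranteed exactly when no single member of $\mathcal W$ meets the interior of the cone. Generalized Levitin-Polyak well-posedness is guaranteed only when no jumps are allowed (Theorem 16). In setting (A), a graded form of well-posedness survives, and some grade works for all problems exactly when $k>(2d+1)(a+b)$ (Theorem 18).

Example 11 is covered by (A), although its solution set is not closed and none of its weighted games has an equilibrium. Thus neither of the two usual approaches applies to it.

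Several ingredients are classical. Gluing local deviations by a partition of unity is standard; see [15]. Counting dissenters by Carathéodory's theorem comes from the theory of voting with continuous preferences, due to Greenberg [16], Schofield [17], and Strnad [18]. In particular, the term $(d+1)r$ is Greenberg's, and our index $\nu$ is modeled on the Nakamura number [19]. Klee [20] and Adams and Frick [21] obtain approximate fixed points by bounding the size of discontinuities. We bound their number or directions instead, and obtain exact solutions.

Section 2 contains definitions and three lemmas. Section 3 proves the existence theorems and their converses. Section 4 treats well-posedness.

## 2. Preliminaries

Let $C$ and $D$ be compact convex metrizable subsets of Hausdorff locally convex spaces, of dimensions $p,q\in\{1,2,\dots,\infty\}$. Countably many continuous linear functionals separate the points of such a set, so it is affinely homeomorphic to a subset of $\ell^2$. We therefore take $C,D\subset\ell^2$. We give $M=C\times D$ the maximum metric and write its points as $z=(x,y)$ or $\zeta=(\xi,\eta)$.

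Throughout, $S:M\to2^C$ and $T:M\to2^D$ are upper and lower semicontinuous with nonempty closed convex values. Let $\pi_z(u)$ be the point of $S(z)$ nearest to $u$. By Berge's maximum theorem, $(z,u)\mapsto\pi_z(u)$ is continuous.

Let $Z\ne\{0\}$ be a real normed space, let $P\subset Z$ be a closed convex pointed cone, and let $e\in\operatorname{int}P$. When $Z=\mathbb R^k$ is specified, we take $P=\mathbb R^k_+$ and $e=(1,\dots,1)$. Given $f,g:M\to Z$, the gains from deviating are
$$F(z,u)=f(x,y)-f(u,y),\qquad G(z,v)=g(x,y)-g(x,v).$$
A *solution* of (SVQEP) is a point $z$ with $x\in S(z)$, $y\in T(z)$, and
$$F(z,u)\notin\operatorname{int}P\quad\forall u\in S(z),\qquad G(z,v)\notin\operatorname{int}P\quad\forall v\in T(z).\tag{1}$$

A map $h:C\to Z$ is *natural $P$-quasiconvex* [22] if $h(u)\in\operatorname{conv}\{h(u_1),h(u_2)\}-P$ whenever $u\in[u_1,u_2]$.

We state definitions and lemmas for the first player. They apply to the second player with the roles of $x$ and $y$ exchanged, and we mark the corresponding data by primes.

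*Definition 1.* A *system of criteria* for $f$ consists of a measure space $(\Omega,\mu)$ of total mass $k\in(0,\infty)$ and functions $f_\omega:M\to\mathbb R$, $\omega\in\Omega$, such that

- (i) $\omega\mapsto f_\omega(z)$ is measurable for each $z$;
- (ii) $f_\omega(\cdot,y)$ is quasiconvex for each $\omega$ and $y$;
- (iii) $F(z,u)\in\operatorname{int}P$ implies $f_\omega(u,y)<f_\omega(x,y)$ for all $\omega$.

The system has *defect* $(a,b)$ if, at every $z\in M$, the criteria that are not lower semicontinuous at $z$ form a set of outer measure at most $a$, and those that are not upper semicontinuous at $z$ form a set of outer measure at most $b$.

*Definition 2.* The *opposition* to a deviation $u$ at $z$ is
$$\Delta(z,u)=\mu\{\omega:f_\omega(u,y)\ge f_\omega(x,y)\}.\tag{2}$$
For $r,r'\ge0$, a *solution of depth* $(r,r')$ is a point $z$ with $x\in S(z)$ and $y\in T(z)$ such that $\Delta(z,u)>r$ for all $u\in S(z)$ and $\Delta'(z,v)>r'$ for all $v\in T(z)$.

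*Remark 3.* By (iii), a solution of any depth solves (SVQEP). For $Z=\mathbb R^k$ we always use the components of $f$ and $g$ as criteria, with counting measure. Depth $(0,0)$ then means exactly (1). For an integer $r<k$, depth $(r,r)$ means that $z$ remains a solution after any $r$ criteria of each player are deleted.

*Definition 4.* Let $\mathcal W$ be a nonempty family of linear subspaces of $Z$. Its *index* $\nu(\mathcal W)$ is the least $n$ such that $W_1+\dots+W_n$ meets $\operatorname{int}P$ for some $W_i\in\mathcal W$. If there is no such $n$, the index is $\infty$.

We say that $f$ is *of type* $\mathcal W$ if, for each $y\in D$,

- (i) $f(\cdot,y)$ is continuous and natural $P$-quasiconvex;
- (ii) there is $W_y\in\mathcal W$ such that
$$\lim_{z'\to(x,y)}\operatorname{dist}\big(f(z')-f(x,y),\,W_y\big)=0\quad\text{for every }x\in C.\tag{3}$$

For fixed $C,D,Z,P$, let $\mathcal G(\mathcal W)$ be the class of all problems $(S,T,f,g)$ in which both $f$ and $g$ are of type $\mathcal W$.

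**Lemma 5.** *Let $f$ be of type $\mathcal W$.*

- *(i) For every $z\in M$ and every linear subspace $W\subset Z$, the set $\{u\in C:F(z,u)\in\operatorname{int}P+W\}$ is convex. It contains $x$ only if $W$ meets $\operatorname{int}P$.*
- *(ii) If $\zeta=(\xi,\eta)$ and $F(\zeta,u)\in\operatorname{int}P$, then $F(z,u')\in\operatorname{int}P+W_\eta$ for all $(z,u')$ near $(\zeta,u)$.*

*Proof.* (i) For $u\in[u_1,u_2]$ we have $F(z,u)\in\operatorname{conv}\{F(z,u_1),F(z,u_2)\}+P$. The set $\operatorname{int}P+W$ is convex and stable under addition of $P$, which gives the first assertion. The second follows from $F(z,x)=0$.

(ii) Applying (3) at $(\xi,\eta)$ and at $(u,\eta)$ shows that $\operatorname{dist}(F(z,u')-F(\zeta,u),W_\eta)\to0$. Since $\operatorname{int}P$ is open, the claim follows. $\square$

The next lemma is a known form of Carathéodory's theorem in which one vertex is prescribed.

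**Lemma 6.** *Let $p<\infty$, let $A\subset C$ be finite, and let $x\in\operatorname{conv}A$ and $w\in C$. Then $x\in\operatorname{conv}(\{w\}\cup A')$ for some $A'\subset A$ with at most $p$ elements.*

*Proof.* We may assume $x\ne w$. Let $x'$ be the last point of $\operatorname{conv}A$ on the ray from $w$ through $x$. Then $x\in[w,x']$, and $x'$ is not interior to $\operatorname{conv}A$ relative to the affine hull of $C$. Hence $x'$ lies in a face of $\operatorname{conv}A$ of dimension at most $p-1$. Apply Carathéodory's theorem in that face. $\square$

**Lemma 7.** *Let $N\subset M$. For each $\zeta\in N$, let a point $u_\zeta\in S(\zeta)$ and an open neighborhood $U_\zeta$ of $\zeta$ be given. Then $S$ has a continuous selection $\sigma:M\to C$ with the following property. If $z\in N$ and $\sigma(z)=x$, there are finitely many points $\zeta_1,\dots,\zeta_n\in N$, with $0\le n\le p$, such that $z\in U_{\zeta_i}$ for all $i$ and*
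$$x\in\operatorname{conv}\{u_z,\ \pi_z(u_{\zeta_1}),\dots,\pi_z(u_{\zeta_n})\}.\tag{4}$$

*Proof.* The open set $O=\bigcup_\zeta U_\zeta$ is metrizable, so it has a locally finite partition of unity $(\beta_\zeta)$ subordinate to $(U_\zeta)$. Put
$$s(z)=\sum_\zeta\beta_\zeta(z)\,\pi_z(u_\zeta),\qquad z\in O.$$
Choose a continuous $\gamma:M\to[0,1]$ that is positive exactly on $O$, and set
$$\sigma(z)=\gamma(z)s(z)+(1-\gamma(z))\pi_z(x),$$
where the first term is zero outside $O$. Since $s$ is bounded, $\sigma$ is continuous. Also $\sigma(z)\in S(z)$.

Let $z\in N$ and $\sigma(z)=x$. Then $x\in S(z)$, so $\pi_z(x)=x$. As $\gamma(z)>0$, we get $x=s(z)$. Thus $x$ is a finite convex combination of points $\pi_z(u_\zeta)$ with $z\in U_\zeta$. This proves (4) if $p=\infty$. If $p<\infty$, apply Lemma 6 with $w=u_z$. $\square$

## 3. Existence Results for (SVQEP)

We first restrict only the number, or measure, of the criteria that are discontinuous at each point.

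**Theorem 8.** *Assume that*

1. *$p$ and $q$ are finite;*
2. *$f$ and $g$ have systems of criteria of masses $k,k'$ and defects $(a,b),(a',b')$;*
3. *$r,r'\ge0$ satisfy*
$$k>(p+1)r+p(a+b),\qquad k'>(q+1)r'+q(a'+b').\tag{5}$$

*Then (SVQEP) has a solution of depth $(r,r')$.*

*Proof.* Choose $c>r+a+b$ with $r+pc<k$. Let $N$ be the set of $\zeta\in M$ for which some $u_\zeta\in S(\zeta)$ satisfies $\Delta(\zeta,u_\zeta)\le r$, and fix such a point $u_\zeta$ for each $\zeta\in N$.

Let $\zeta=(\xi,\eta)\in N$. For all $\omega$ outside a measurable set of measure at most $r+a+b$, the following three statements hold:

- $f_\omega(u_\zeta,\eta)<f_\omega(\zeta)$;
- $f_\omega$ is lower semicontinuous at $\zeta$;
- $f_\omega$ is upper semicontinuous at $(u_\zeta,\eta)$.

If $z_n\to\zeta$, then $\pi_{z_n}(u_\zeta)\to u_\zeta$. Hence each such $\omega$ satisfies $f_\omega(\pi_{z_n}(u_\zeta),y_n)<f_\omega(z_n)$ for all large $n$. Dominated convergence gives
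$$\limsup_n\Delta(z_n,\pi_{z_n}(u_\zeta))\le r+a+b.$$
Therefore $\zeta$ has an open neighborhood $U_\zeta$ such that
$$\Delta(z,\pi_z(u_\zeta))<c\qquad\forall z\in U_\zeta.\tag{6}$$

Let $\sigma$ be given by Lemma 7. Suppose that $\sigma(z)=x$ and $z\in N$. By quasiconvexity, for every $\omega$ at least one of the points $u$ listed in (4) satisfies $f_\omega(u,y)\ge f_\omega(x,y)$. Thus, by (6),
$$k\le\Delta(z,u_z)+\sum_{i=1}^n\Delta(z,\pi_z(u_{\zeta_i}))\le r+pc<k,$$
which is impossible. So $\sigma(z)=x$ implies that $x\in S(z)$ and $\Delta(z,u)>r$ for all $u\in S(z)$.

The same construction gives a continuous map $\tau:M\to D$ for the second player. By Brouwer's theorem, $(\sigma,\tau):M\to M$ has a fixed point. This point is a solution of depth $(r,r')$. $\square$

For strategy sets of equal dimension the bound is exact, even with convex criteria, no constraints, and a continuous second payoff.

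**Theorem 9.** *Let $d,k\ge1$ and $r,a,b\ge0$ be integers with*
$$k\le(d+1)r+d(a+b).$$
*Then there is a problem with $Z=\mathbb R^k$, with $C=D$ a polytope of dimension $d$, and with $S\equiv C$, $T\equiv D$, and $g(x,y)=\|x-y\|^2e$, such that*

1. *the components of $f$ are convex in $x$ and have defect $(a,b)$;*
2. *at each point at most $\max\{a,b\}$ components of $f$ are discontinuous;*
3. *there is no solution of depth $(r,0)$.*

*Proof.* Let $\Lambda=\{\lambda\in\mathbb R^d_+:\sum_j\lambda_j=1\}$ and $C=D=[0,1]\times\Lambda$. For $x=(t,\lambda)$ and $1\le j\le d$, put
$$h_j(x)=\begin{cases}\lambda_j,&t=\lambda_1=\dots=\lambda_{j-1}=0,\\0,&\text{otherwise.}\end{cases}$$
The function $h_j$ is nonnegative and affine on a closed face of $C$, and zero elsewhere. Hence it is convex and upper semicontinuous. The sets $\Sigma_j=\{h_j>0\}$ partition the face $\{t=0\}$. Define
$$\begin{aligned}L_0(x)&=-t,& L_j(x)&=t-\lambda_j,\\ A_j(x)&=L_j(x)+h_j(x),\qquad& B_j(x,y)&=L_j(x)-2d\min\{t,h_j(y)\}.\end{aligned}\tag{7}$$
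All these functions are convex in $x$. Form a list of $r$ copies of each of $L_0,\dots,L_d$, $a$ copies of each $A_j$, and $b$ copies of each $B_j$. Let $f$ consist of any $k$ entries of this list.

Each $A_j$ is upper semicontinuous and each $B_j$ is lower semicontinuous. A nonnegative upper semicontinuous function is continuous at its zeros. So $A_j$ can be discontinuous only where $x\in\Sigma_j$, which forces $t=0$. Likewise $B_j$ can be discontinuous only where $t>0$ and $y\in\Sigma_j$. These $2d$ sets are pairwise disjoint, which proves assertions 1 and 2.

The second player's condition forces $y=x$. It remains to find, at each point $(x,x)$, a deviation $u$ that strictly lowers all but at most $r$ entries of the list.

If $t>0$, take $u=(t/2,\lambda)$. Every $h_j$ vanishes at $x$ and at $u$, so all functions in (7) except $L_0$ decrease.

If $t=0$, let $j$ be the index with $x\in\Sigma_j$, and put $c=\lambda_j>0$. Take $u=(c/(2d),\lambda')$, where
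$$\lambda'_j=\frac cd,\qquad\lambda'_i=\lambda_i+\frac cd\quad(i\ne j).$$
Then $L_0$ decreases by $c/(2d)$, and so do $L_i$, $A_i$, and $B_i$ for $1\le i\le d$, $i\ne j$. The function $L_j$ increases by $c-c/(2d)$. In both $A_j$ and $B_j$ the second term decreases by $c$, so these two functions also decrease by $c/(2d)$. Only the copies of $L_j$ fail to decrease. This proves assertion 3. $\square$

**Corollary 10.** *Let $1\le d<\infty$, and consider problems with $p,q\le d$.*

- *(i) Let $Z=\mathbb R^k$ and let $m\ge0$ be an integer. Consider all problems in which each payoff has components quasiconvex in the player's own strategy, with at most $m$ of them discontinuous at any one point. All these problems are solvable if and only if $k>2md$.*
- *(ii) Let $f$ and $g$ be natural $P$-quasiconvex in $x$ and in $y$, respectively. Let $\mu$ be a weak-star Borel probability measure on the nonzero positive continuous linear functionals on $Z$, and let $\alpha<1/(2d)$. Suppose that, for each $z$, the set of $\ell$ with $\ell\circ f$ discontinuous at $z$ has outer measure at most $\alpha$, and likewise for $g$. Then (SVQEP) has a solution.*

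*Proof.* For (i), use Theorems 8 and 9 with depth zero and defect $(m,m)$. In (ii), the functions $\ell\circ f$ and $\ell\circ g$ form systems of criteria of mass $1$ and defect $(\alpha,\alpha)$, so Theorem 8 applies. $\square$

Demicontinuity corresponds to empty exceptional sets in part (ii). The next example shows that Theorem 8 cannot be obtained by choosing weights.

*Example 11.* Let $C=D=[0,1]$, $S\equiv C$, $T\equiv D$, $Z=\mathbb R^3$, and $g(x,y)=(x-y)^2e$. For $j=1,2,3$, let
$$f_j(x,y)=\begin{cases}\sqrt{1-x},&y<j/4,\\ \sqrt x,&y\ge j/4.\end{cases}$$
Corollary 10(i) applies with $m=d=1$. The solution set is $\{(t,t):1/4\le t<3/4\}$, which is not closed.

Every nonzero nonnegative combination of the $f_j$ is strictly concave in $x$, so its minimizers lie in $\{0,1\}$. At $(0,0)$ and at $(1,1)$, all three criteria prefer the opposite endpoint. Hence no weighted game has a Nash equilibrium. Moreover, no $f_j$ is lower semicontinuous, so neither Theorem 4 nor Theorem 16 of [8] applies.

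We now turn to the class $\mathcal G(\mathcal W)$. Here only the smaller of the two dimensions matters, and this holds for both players at once.

**Theorem 12.** *For fixed $C,D,Z,P$, and $\mathcal W$, the following statements are equivalent:*

1. *every problem in $\mathcal G(\mathcal W)$ has a solution;*
2. *$\nu(\mathcal W)=\infty$ or $\nu(\mathcal W)>\min\{p,q\}$.*

*Proof.* By symmetry, let $q\le p$. In steps (I)–(III) we assume statement 2, so that no finite sum of at most $q$ members of $\mathcal W$ meets $\operatorname{int}P$. Step (IV) proves the converse.

(I) *The player with the smaller dimension.* Let $N'$ be the set of $\zeta$ for which some $v_\zeta\in T(\zeta)$ satisfies $G(\zeta,v_\zeta)\in\operatorname{int}P$. By Lemma 5(ii), each $\zeta\in N'$ has an open neighborhood $U_\zeta$ and a subspace $W'_\zeta\in\mathcal W$ such that
$$G(z,\pi'_z(v_\zeta))\in\operatorname{int}P+W'_\zeta\qquad\forall z\in U_\zeta.$$
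Let $\tau$ be the continuous selection of $T$ given by Lemma 7. If $\tau(z)=y$ and $z\in N'$, then (4) and Lemma 5(i) show that a finite sum of at most $q$ subspaces $W'_{\zeta_i}$ meets $\operatorname{int}P$. This is excluded, so
$$\tau(z)=y\ \Longrightarrow\ y\in T(z)\text{ and }z\notin N'.\tag{8}$$

If $q=\infty$, the same argument gives a selection $\sigma$ for the first player. Schauder's theorem then gives a fixed point of $(\sigma,\tau)$, which is a solution.

From now on, let $q<\infty$ and suppose that there is no solution. The set
$$E=\{z\in M:\tau(z)=y,\ x\in S(z)\}$$
is compact. By (8), every $z\in E$ admits a point $u_z\in S(z)$ with $F(z,u_z)\in\operatorname{int}P$.

(II) *Selections adapted to one slice.* We claim that every $\eta\in D$ has an open neighborhood $V_\eta$ and a continuous selection $s_\eta$ of $S$ such that, for $z=(x,y)\in E$,
$$\begin{aligned}F(z,s_\eta(z))&\in\operatorname{int}P&&\text{if }y=\eta,\\ F(z,s_\eta(z))&\in\operatorname{int}P+W_\eta&&\text{if }y\in V_\eta.\end{aligned}\tag{9}$$

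Put $E_\eta=\{x:(x,\eta)\in E\}$. Since $f(\cdot,\eta)$ is continuous, for $\xi\in E_\eta$ the set
$$O_\xi=\big\{x\in C:F\big((x,\eta),\pi_{(x,\eta)}(u_{(\xi,\eta)})\big)\in\operatorname{int}P\big\}$$
is an open neighborhood of $\xi$ in $C$. Cover $C$ by $C\setminus E_\eta$ and finitely many sets $O_{\xi_1},\dots,O_{\xi_n}$. Take a subordinate partition of unity $\beta_0,\dots,\beta_n$, and set
$$s_\eta(z)=\beta_0(x)\pi_z(x)+\sum_{i=1}^n\beta_i(x)\,\pi_z(u_{(\xi_i,\eta)}).$$
Lemma 5(i) with $W=\{0\}$ gives the first line of (9). By Lemma 5(ii), the inclusion in the second line holds on an open set $O\supset E_\eta\times\{\eta\}$. The projection of $E\setminus O$ to $D$ is compact and misses $\eta$. Its complement is the required $V_\eta$.

(III) *Gluing with at most $q$ subspaces.* A partition of unity on $D$ would in general combine $q+1$ of the subspaces $W_\eta$. We save one by collapsing the middle of each simplex of a triangulation to a point, where the first line of (9) applies.

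Identify the affine hull of $D$ with $\mathbb R^q$, and let $K$ be a $q$-simplex containing $D$. Let $\rho_D$ and $\rho_K$ be the nearest-point maps of $\mathbb R^q$ onto $D$ and $K$. Triangulate $K$ so finely that, for each vertex $v$, the map $\rho_D$ sends the closed star of $v$ into some $V_{\eta(v)}$. Denote the barycentric coordinates of this triangulation by $\lambda_v$.

Let $\Gamma$ be a $q$-simplex of the triangulation, with barycenter $c_\Gamma$. Write $t\in\Gamma$ as
$$t=c_\Gamma+\alpha(w-c_\Gamma),\qquad\alpha\in[0,1],\quad w\in\partial\Gamma.$$
Here $\alpha$ is unique, and $w$ is unique unless $\alpha=0$. With $c^+=\max\{c,0\}$, define
$$\begin{aligned}\theta(t)&=c_\Gamma+(2\alpha-1)^+(w-c_\Gamma),\\ s(z,t)&=(1-2\alpha)^+\,s_{\rho_D(c_\Gamma)}(z)+\min\{2\alpha,1\}\sum_v\lambda_v(w)\,s_{\eta(v)}(z).\end{aligned}\tag{10}$$
These formulas are continuous, also at $\alpha=0$. On $\partial\Gamma$ they reduce to $\theta(t)=t$ and $s(z,t)=\sum_v\lambda_v(t)s_{\eta(v)}(z)$, so they agree on common faces. We obtain continuous maps $\theta:K\to K$ and $s:M\times K\to C$. They satisfy $s(z,t)\in S(z)$, and $\theta(t)=t$ on $\partial K$.

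For $(x,t)\in C\times K$, put $y=\rho_D(\theta(t))$ and $z=(x,y)$, and define
$$\Phi(x,t)=\Big(s(z,t),\ \rho_K\big(t+\tau(z)-\theta(t)\big)\Big).$$
By Schauder's theorem, $\Phi$ has a fixed point $(x,t)$.

If $t\in\operatorname{int}K$, then $\theta(t)=\tau(z)$, because $\rho_K$ sends points outside $K$ to $\partial K$. If $t\in\partial K$, then $\theta(t)=t=\rho_K(\tau(z))=\tau(z)$. In both cases $\theta(t)=\tau(z)\in D$, and hence $y=\tau(z)$. Since also $x=s(z,t)\in S(z)$, we have $z\in E$.

Choose $\Gamma\ni t$, with $\alpha$ and $w$ as above. As $w\in\partial\Gamma$, at most $q$ vertices $v$ satisfy $\lambda_v(w)>0$. Let $W$ be the sum of the corresponding subspaces $W_{\eta(v)}$. For each such $v$, the point $\theta(t)\in\Gamma$ lies in the closed star of $v$, so $y\in V_{\eta(v)}$. By (9),
$$F(z,s_{\eta(v)}(z))\in\operatorname{int}P+W.$$
The remaining term of $s(z,t)$ has positive weight only when $\alpha<1/2$. In that case $y=\rho_D(c_\Gamma)$, and the first line of (9) gives
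$$F(z,s_{\rho_D(c_\Gamma)}(z))\in\operatorname{int}P.$$
Since $x=s(z,t)$, Lemma 5(i) shows that $W$ meets $\operatorname{int}P$. This contradiction proves statement 1.

(IV) *The converse.* Let $n=\nu(\mathcal W)$ be finite and at most $q$. Choose vectors $w_0,\dots,w_{n-1}$, each in a member of $\mathcal W$, whose sum lies in $\operatorname{int}P$.

Both $C$ and $D$ contain an $n$-simplex. Hence there are continuous affine maps $x\mapsto\hat x$ and $y\mapsto\hat y$ into $\mathbb R^n$ whose images contain the closed Euclidean unit ball $B$. Take
$$S\equiv\{x\in C:\hat x\in B\},\qquad T\equiv\{y\in D:\hat y\in B\},\qquad g(x,y)=\|\hat x-\hat y\|^2e.\tag{11}$$
With the convention $\hat y_0=1$, put, for $0\le j\le n-1$,
$$\chi_j(\hat y)=\begin{cases}\hat y_j,&\hat y_{j+1}=\dots=\hat y_n=0,\\0,&\text{otherwise.}\end{cases}$$
Define
$$\varphi_0(\hat x,\hat y)=\langle\hat y,\hat x\rangle+\chi_0(\hat y)\hat x_n,\qquad\varphi_j(\hat x,\hat y)=\hat x_j+\chi_j(\hat y)\hat x_n\quad(1\le j\le n-1),$$
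and let $f(x,y)=\sum_j\varphi_j(\hat x,\hat y)w_j$. Each $\chi_j$ is continuous at its zeros, and at most one $\chi_j$ is nonzero at any point. Since $f$ is continuous and affine in $x$, the problem belongs to $\mathcal G(\mathcal W)$.

For each $\hat y$, the $n$ linear forms $\varphi_j(\cdot,\hat y)$ are independent. This is immediate if $\hat y_n\ne0$ or $\hat y=0$. Otherwise, let $j\in\{1,\dots,n-1\}$ be the last index with $\hat y_j\ne0$, and suppose that all the forms vanish at $\delta\in\mathbb R^n$. Then $\delta_i=0$ for $i\ne j,n$. Next, $\varphi_0=0$ gives $\delta_j=0$, and $\varphi_j=0$ gives $\delta_n=0$.

A solution would satisfy $\hat x=\hat y\in B$. Choose $\delta$ with $\varphi_j(\delta,\hat y)=-1$ for all $j$. Either $\hat y=0$ or $\langle\hat y,\delta\rangle=-1$, so $\hat y+\varepsilon\delta\in B$ for small $\varepsilon>0$. A point $u\in C$ with $\hat u=\hat y+\varepsilon\delta$ is then feasible, and
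$$F(z,u)=\varepsilon\sum_jw_j\in\operatorname{int}P.$$
So the problem has no solution. $\square$

**Corollary 13.** *Let $Z=\mathbb R^k$, let $1\le m\le k$, and fix $C,D$ with $\min\{p,q\}<\infty$. Consider all problems in which the components of each payoff are continuous and quasiconvex in the player's own strategy, and in which*

- *for each $y$, at most $m$ components of $f$ have a point of joint discontinuity on $C\times\{y\}$;*
- *for each $x$, at most $m$ components of $g$ have a point of joint discontinuity on $\{x\}\times D$.*

*All these problems are solvable if and only if $k>m\min\{p,q\}$.*

*Proof.* Let $\mathcal W$ consist of the $m$-dimensional coordinate subspaces, so that $\nu(\mathcal W)=\lceil k/m\rceil$. Steps (I)–(III) use natural quasiconvexity only through Lemma 5(i), and here only for coordinate subspaces $W$. For these, the set in Lemma 5(i) is an intersection of strict sublevel sets of components, so it is still convex. Step (IV) gives the converse. $\square$

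*Remark 14.* Take $\mathcal W=\{\{0\}\}$ and scalarize by a nonzero positive functional. Theorem 12 then gives the existence theorems of [5, 6] for compact metrizable sets in locally convex spaces. Our theorems do not contain [8, Theorem 4] or the results of [9–12], which allow certain discontinuities even for a single criterion.

## 4. Well-Posedness of (SVQEP)

We use the following notion from [7, 8].

*Definition 15.* A sequence $z_n=(x_n,y_n)\in M$ is an *LP sequence* if there are nonnegative numbers $\varepsilon_n\to0$ such that
$$\operatorname{dist}(x_n,S(z_n))\le\varepsilon_n,\qquad\operatorname{dist}(y_n,T(z_n))\le\varepsilon_n,\tag{12}$$
and neither $F(z_n,u)$ nor $G(z_n,v)$ lies in $\varepsilon_ne+\operatorname{int}P$ for any $u\in S(z_n)$ or $v\in T(z_n)$. The problem is *generalized LP well-posed* if it has a solution and each LP sequence has a subsequence converging to a solution.

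By continuity of the projections, every cluster point $z$ of a sequence satisfying (12) has $x\in S(z)$ and $y\in T(z)$.

**Theorem 16.** *Fix $C,D,Z,P$, and $\mathcal W$.*

- *(i) Every problem in $\mathcal G(\mathcal W)$ has an LP sequence if and only if $\nu(\mathcal W)>1$.*
- *(ii) Every problem in $\mathcal G(\mathcal W)$ is generalized LP well-posed if and only if $\mathcal W=\{\{0\}\}$.*

*Proof.* (i) Let $\nu(\mathcal W)>1$ and $\varepsilon>0$. Choose $\kappa>0$ so that the ball of radius $2\kappa$ about $\varepsilon e$ lies in $P$. We claim that there is $\delta>0$ such that each $y\in D$ has a subspace $W\in\mathcal W$ with
$$\operatorname{dist}(f(z')-f(z''),W)<\kappa\quad\text{whenever }z'\in C\times\{y\}\text{ and }\operatorname{dist}(z',z'')<\delta.\tag{13}$$
Otherwise, choose $y_n$ for which every $W$ fails with $\delta=1/n$, and assume $y_n\to y$. In particular $W_y$ fails, at some pairs $z'_n,z''_n$. Along a subsequence, both points converge to the same point of $C\times\{y\}$. This contradicts (3) and proves the claim.

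Let $N$ be the set of $\zeta$ for which some $u_\zeta\in S(\zeta)$ satisfies $F(\zeta,u_\zeta)\in\varepsilon e+\operatorname{int}P$. Apply Lemma 7 with
$$U_\zeta=\{z:\operatorname{dist}(z,\zeta)<\delta,\ \|\pi_z(u_\zeta)-u_\zeta\|<\delta\}.$$
Suppose that $\sigma(z)=x$ and $z\in N$, and take $W$ from (13) for this $y$. For each $\zeta_i$ in (4), two applications of (13) give
$$\operatorname{dist}\big(F(z,\pi_z(u_{\zeta_i}))-F(\zeta_i,u_{\zeta_i}),\,W\big)<2\kappa.$$
So all the points listed in (4) have gains in $\operatorname{int}P+W$. By Lemma 5(i), $W$ meets $\operatorname{int}P$, which is excluded. Hence $\sigma(z)=x$ implies $z\notin N$.

Construct $\tau$ in the same way. Fixed points of $(\sigma,\tau)$ for $\varepsilon=1/n$ form an LP sequence.

Conversely, let $w\in W\cap\operatorname{int}P$ for some $W\in\mathcal W$. Use (11) with $B=[-1,1]$, and let
$$f(x,y)=\hat x\operatorname{sgn}(\hat y)\,w,$$
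where $\operatorname{sgn}0=1$. Along an LP sequence, (12) and the second player's condition give $\hat x_n-\hat y_n\to0$. The first player can deviate to $\hat u=-\operatorname{sgn}\hat y_n$, with gain $(1+|\hat y_n|+o(1))w$. This lies in $\varepsilon_ne+\operatorname{int}P$ for large $n$, so no LP sequence exists.

(ii) If $\mathcal W=\{\{0\}\}$, then $f$ and $g$ are continuous, and Theorem 12 gives a solution. Every LP sequence has a convergent subsequence, say $z_n\to z$. If $F(z,u)\in\operatorname{int}P$ for some $u\in S(z)$, then $F(z_n,\pi_{z_n}(u))\in\varepsilon_ne+\operatorname{int}P$ for large $n$, which is impossible. The same holds for $G$, so $z$ is a solution.

Now let some $W\in\mathcal W$ be nonzero. The closed pointed cone $P$ contains no line, so $e+w\notin\operatorname{int}P$ for some $w\in W$. Take $S$ and $T$ from (11) with $B=[-1,1]$, and let
$$f(x,y)=\hat x\,\big(e+\mathbf 1_{\{\hat y>0\}}w\big),\qquad g=0.$$
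Points with $(\hat x,\hat y)=(1,1/n)$ are solutions. Their cluster points have $(\hat x,\hat y)=(1,0)$ and are not solutions. $\square$

Thus, when $\nu(\mathcal W)$ is finite and $1<\nu(\mathcal W)\le\min\{p,q\}$, every problem in the class has an LP sequence, but some have no solution.

Limits of approximate solutions can still be controlled if the approximate solutions have enough depth. For the rest of the paper, let $Z=\mathbb R^k$ and let $r,a,b\ge0$ be integers.

*Definition 17.* A sequence $z_n$ is an *LP sequence of depth $r$* if there are nonnegative numbers $\varepsilon_n\to0$ such that (12) holds and

- for each $u\in S(z_n)$, more than $r$ indices $j$ satisfy $f_j(u,y_n)+\varepsilon_n\ge f_j(z_n)$;
- for each $v\in T(z_n)$, more than $r$ indices $j$ satisfy $g_j(x_n,v)+\varepsilon_n\ge g_j(z_n)$.

The problem is *LP well-posed at depth $r$* if it has a solution of depth $(r,r)$ and each LP sequence of depth $r$ has a subsequence converging to a solution of (SVQEP).

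For $r=0$ this is Definition 15.

**Theorem 18.** *Let $1\le d<\infty$. Consider all problems with $p,q\le d$ in which the $k$ components of each payoff are quasiconvex in the player's own strategy and have defect $(a,b)$. All these problems are LP well-posed at depth $r$ if and only if*
$$r\ge a+b\qquad\text{and}\qquad k>(d+1)r+d(a+b).\tag{14}$$
*In that case every cluster point of an LP sequence of depth $r$ is a solution of depth $(r-a-b,\,r-a-b)$. A depth satisfying (14) exists if and only if $k>(2d+1)(a+b)$.*

*Proof.* Assume (14). Theorem 8 gives a solution of depth $(r,r)$.

By compactness, it suffices to consider an LP sequence of depth $r$ that converges, say $z_n\to z$. Fix $u\in S(z)$ and put $u_n=\pi_{z_n}(u)$, so that $u_n\to u$. Along a subsequence, the same $r+1$ indices $j$ satisfy $f_j(u_n,y_n)+\varepsilon_n\ge f_j(z_n)$. For at least $r+1-a-b$ of them, $f_j$ is lower semicontinuous at $z$ and upper semicontinuous at $(u,y)$. For these indices,
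$$f_j(u,y)\ge\limsup_nf_j(u_n,y_n)\ge\liminf_nf_j(z_n)\ge f_j(z).$$
Thus $\Delta(z,u)>r-a-b$. The second player is treated in the same way.

Conversely, if the second inequality in (14) fails, Theorem 9 gives a problem with no solution of depth $(r,r)$.

Suppose instead that the second inequality holds and $r<a+b$. Then $k>a+b$. Take $C=D=[0,1]$, $S\equiv C$, $T\equiv D$, and $g=0$. Let $f$ have $a$ components equal to $\mathbf 1_{\{x=0\}}$, $b$ components equal to $-x\mathbf 1_{\{y=0\}}$, and all other components equal to $-x$. These are convex in $x$ and have defect $(a,b)$.

At $(1/n,1/n)$, none of the first $a+b$ components can be lowered. These points are therefore solutions of depth $(r,r)$. At their limit $(0,0)$, the deviation $u=1$ lowers every component. So the problem is not LP well-posed at depth $r$.

The last assertion follows by taking $r=a+b$ in (14). $\square$

We finish with the one-person case, which is a vector optimization problem.

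**Corollary 19.** *Let $h_1,\dots,h_k$ be real quasiconvex functions on a compact convex set $C$ of finite dimension $d\ge1$. Suppose that at each point at most $a$ of them fail to be lower semicontinuous. If*
$$k>(d+1)r+da,$$
*then there is $x\in C$ such that every $u\in C$ satisfies $h_j(u)\ge h_j(x)$ for more than $r$ indices $j$. In particular, a weak minimizer exists if $k>da$. Neither bound can be improved, even for convex functions.*

*Proof.* Follow the proof of Theorem 8 with $D=[0,1]$, $S\equiv C$, and $f_j(x,y)=h_j(x)$. Upper semicontinuity was used there only for the function $z\mapsto f_j(\pi_z(u_\zeta),y)$, which is now constant. So the construction of $\sigma$ works with $b=0$, and any fixed point of $\sigma(\cdot,0)$ has the required property. For sharpness, use the construction of Theorem 9 with $b=0$, in which the criteria do not depend on $y$. $\square$

*Remark 20.* (i) For $a=0$, the condition of Corollary 19 says that the quota $k-r$ exceeds $kd/(d+1)$. This is Greenberg's condition [16] for a supermajority equilibrium. The corollary gives the exact correction when up to $a$ voters' loss functions fail to be lower semicontinuous at each alternative.

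(ii) The proof of Theorem 8 treats each player separately. It therefore holds for any finite number of players, with one inequality of the form (5) for each.

(iii) Theorem 9 uses strategy sets of equal dimension. We do not claim that the coefficient of $b$ in (5) is optimal when $q<p$. Theorems 12 and 16 are exact for every pair $C,D$ allowed in Section 2.

### References

[1] A. N. Tykhonov, "On the stability of the functional optimization problem," *USSR Computational Mathematics and Mathematical Physics*, vol. 6, pp. 28–33, 1966.

[2] E. S. Levitin and B. T. Polyak, "Convergence of minimizing sequences in conditional extremum problems," *Soviet Mathematics Doklady*, vol. 7, pp. 764–767, 1966.

[3] X. X. Huang and X. Q. Yang, "Levitin-Polyak well-posedness of constrained vector optimization problems," *Journal of Global Optimization*, vol. 37, pp. 287–304, 2007.

[4] S. J. Li and M. H. Li, "Levitin-Polyak well-posedness of vector equilibrium problems," *Mathematical Methods of Operations Research*, vol. 69, pp. 125–140, 2009.

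[5] J.-Y. Fu, "Symmetric vector quasi-equilibrium problems," *Journal of Mathematical Analysis and Applications*, vol. 285, pp. 708–713, 2003.

[6] A. P. Farajzadeh, "On the symmetric vector quasi-equilibrium problems," *Journal of Mathematical Analysis and Applications*, vol. 322, pp. 1099–1110, 2006.

[7] W. Y. Zhang, "Well-posedness for convex symmetric vector quasi-equilibrium problems," *Journal of Mathematical Analysis and Applications*, vol. 387, pp. 909–915, 2012.

[8] K. Wang, W. Zhang, and M. Fang, "Existence and well-posedness for symmetric vector quasi-equilibrium problems," research article, published 1 July 2014.

[9] P. J. Reny, "On the existence of pure and mixed strategy Nash equilibria in discontinuous games," *Econometrica*, vol. 67, pp. 1029–1056, 1999.

[10] P. Barelli and I. Meneghel, "A note on the equilibrium existence problem in discontinuous games," *Econometrica*, vol. 81, pp. 813–824, 2013.

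[11] P. J. Reny, "Nash equilibrium in discontinuous games," *Economic Theory*, vol. 61, pp. 553–569, 2016.

[12] W. He and N. C. Yannelis, "Existence of Walrasian equilibria with discontinuous, non-ordered, interdependent and price-dependent preferences," *Economic Theory*, vol. 61, pp. 497–513, 2016.

[13] M. Patriche, "Equilibrium existence results for a class of discontinuous games," arXiv:1303.6979, 2013.

[14] S. László, "On perturbed weak vector equilibrium problems under new semi-continuities," arXiv:1708.06651, 2017.

[15] N. C. Yannelis and N. D. Prabhakar, "Existence of maximal elements and equilibria in linear topological spaces," *Journal of Mathematical Economics*, vol. 12, pp. 233–245, 1983.

[16] J. Greenberg, "Consistent majority rules over compact sets of alternatives," *Econometrica*, vol. 47, pp. 627–636, 1979.

[17] N. Schofield, "Social equilibrium and cycles on compact sets," *Journal of Economic Theory*, vol. 33, pp. 59–71, 1984.

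[18] J. Strnad, "The structure of continuous-valued neutral monotonic social functions," *Social Choice and Welfare*, vol. 2, pp. 181–195, 1985.

[19] K. Nakamura, "The vetoers in a simple game with ordinal preferences," *International Journal of Game Theory*, vol. 8, pp. 55–61, 1979.

[20] V. Klee, "Stability of the fixed-point property," *Colloquium Mathematicum*, vol. 8, pp. 43–46, 1961.

[21] H. Adams and F. Frick, "An optimal Brouwer's fixed point theorem for discontinuous functions," arXiv:2512.14934, 2025.

[22] T. Tanaka, "Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions," *Journal of Optimization Theory and Applications*, vol. 81, pp. 355–377, 1994.
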